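# Outlier-robust Estimation of a Sparse Linear Model with Arbitrarily Many Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sparse linear regression in dimension $p$ when an adversary adds any number of samples, subject only to each having squared residual at least $\rho$ under the true regression vector. We recover the vector in polynomial time, at the clean-data rate, from a number of clean samples that does not depend on the number of outliers. This number is governed by the ratio $\Gamma$ of squared signal strength to $\rho$. For small $\Gamma$ it is $O((k+\Gamma k^2)\log p)$ for every well-conditioned sub-Gaussian design. For any fixed $\Gamma\ge1$ and small noise, it is polynomial in $k$ and $\log p$ under a Poincaré inequality. For Gaussian designs the exponent of $k$ is below $2\pi^2\Gamma+2$. Low-degree lower bounds match the first bound up to logarithms and the Gaussian exponent up to an additive constant.

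## 1 Introduction

A sparse linear model can be estimated from about $k\log p$ clean samples, but a few corrupted rows can ruin the estimate. Guarantees for efficient robust methods therefore depend on the proportion of outliers. Chen et al. (2013) tolerate a proportion that decreases with $k$. Liu et al. (2020) and Liu and Novikov (2024) tolerate a small constant proportion, with an error that does not vanish. When outliers are the majority, Karmalkar et al. (2019) and Raghavendra and Yau (2020) output a list of candidates. The exponent of their running time diverges as the clean proportion vanishes, which is unavoidable for statistical query algorithms (Diakonikolas et al., 2021). The results of d'Orsi et al. (2021) and Compton and Schramm (2026) allow a vanishing clean proportion. However, they need uncorrupted predictors, and the required number of clean samples grows with the size of the data set.

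Barik and Honorio (2023) sought a guarantee in terms of the *number* of clean samples, assuming that the losses of outliers exceed those of clean samples by a gap $\rho$. A related model appears in Berenguer-Rico et al. (2023). Barik and Honorio analyze a non-convex lifting of the trimmed lasso with $m=\Omega(k^3\log^2p)$ selected samples. They give no running-time guarantee. Their analysis (their Appendix A.4) also needs $\rho$ to grow with $k\log p$ and with the magnitude of the outliers.

We show that a dimension-free gap makes the number of outliers irrelevant, and we determine the cost in clean samples. Three observations lead to the method.

*Observation 1.* A loss that increases with the residual can be outvoted. If $\theta^*\neq0$ is the true vector and the adversary adds $m$ copies of $(a\theta^*,0)$ with $a$ large, the trimmed lasso returns $0$. Barik and Honorio note failures of this kind.

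*Observation 2.* Under $\theta^*$, almost no residuals lie in the band between the noise level and $\sqrt\rho$. Under a wrong vector, clean samples fall into this band. Adding samples cannot empty a band.

*Observation 3.* Avoiding the band is a condition on individual samples. It can be relaxed to a convex condition one sample at a time, without averaging over outliers.

**Contributions.** Let $\Gamma=M^2/\rho$, where $M$ bounds $\|\theta^*\|_2$ and the noise level.

1. We give convex relaxations of losses that return to zero on large residuals (Section 3).
2. We recover $\theta^*$ and its support in polynomial time against any number of outliers (Theorem 4.3). To our knowledge, no earlier efficient method with corrupted predictors has a clean sample size polynomial in $k\log p$ and independent of the number of outliers.
3. We prove nearly matching low-degree lower bounds (Theorem 5.2).

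The table omits logarithmic factors.

| Gap | Design | Clean samples sufficient | Low-degree lower bound |
|---|---|---|---|
| $1/k\lesssim\Gamma\le c$ | sub-Gaussian | $\Gamma k^2$ | $\Gamma k^2$ |
| fixed $\Gamma\ge1$ | sub-Gaussian and Poincaré | $k^{O(\Gamma\log^2(2\Gamma))}$ | $k^{2\pi^2\Gamma-7}$ |
| fixed $\Gamma\ge1$ | Gaussian, unknown covariance | $k^{2\pi^2\Gamma+2}$ | $k^{2\pi^2\Gamma-7}$ |

## 2 Data generative process

We observe $n$ samples $(X_i,y_i)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. Their indices form a clean set $\mathcal M_c$ of size $r$ and an outlier set $\mathcal M_o$. Neither the sets nor $r$ are known.

**Clean model.** The clean samples are i.i.d. copies of
$$y=\langle X,\theta^*\rangle+e. \tag{1}$$
The noise $e$ is independent of $X$ and satisfies $\mathbb E\exp(se)\le\exp(s^2\sigma^2/2)$ for all $s$. The vector $\theta^*$ has at most $k$ non-zero entries, and $\max(\|\theta^*\|_2,\sigma)\le M$.

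**$\rho$-Outlier model.** An adversary who sees $\theta^*$ and all clean samples adds any finite number of samples of the following kind.

**Definition 2.1.** A sample $(X_i,y_i)$ is a *$\rho$-outlier* if $(y_i-\langle X_i,\theta^*\rangle)^2\ge\rho$.

Barik and Honorio require this loss to be at least $\rho+\max_{j\in\mathcal M_c}e_j^2$, so their outliers satisfy our definition. We take $k$, $M$ and $\rho$ as given.

## 3 Convex relaxation

Write $t_i=y_i-\langle X_i,\theta\rangle$ and $u=\theta^*-\theta$, viewed as polynomials in $\theta$. Let $[x]_+=\max(x,0)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

For even $D$, let $\mathcal P_D(\theta_0,R)$ be the set of linear functionals $\tilde E$ on polynomials of degree at most $D$ such that
$$\begin{gathered}\tilde E1=1,\qquad \tilde Eq^2\ge0,\qquad \tilde E\big[(R^2-\|\theta-\theta_0\|_2^2)q^2\big]\ge0,\\ \|\tilde E(\theta-\theta_0)^{\otimes j}\|_1\le(\sqrt{2k}R)^j\quad(1\le j\le D).\end{gathered}\tag{2}$$
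Here $q$ ranges over all polynomials for which the expression has degree at most $D$. These are sum-of-squares pseudo-expectations, with an $\ell_1$ constraint as in d'Aspremont et al. (2007). For $D=2$, the variable is the lifted matrix used by Barik and Honorio.

Put $\bar u=\tilde Eu$, and note that $\tilde Euu^\top\succeq\bar u\bar u^\top$. Let $E^*$ denote evaluation at $\theta^*$.

**Lemma 3.1.** *Suppose $\theta_0$ is $k$-sparse and $\|\theta_0-\theta^*\|_2\le R$. Then $E^*\in\mathcal P_D(\theta_0,R)$, and every member of this set satisfies*
$$\tilde E\big[(4R^2-\|u\|_2^2)q^2\big]\ge0,\qquad\|\tilde Eu^{\otimes j}\|_1\le(\sqrt{8k}R)^j.\tag{3}$$

*Proof.* Let $a=\theta^*-\theta_0$ and $b=\theta-\theta_0$. Since $a$ is $2k$-sparse, $\|a\|_1\le\sqrt{2k}R$, so $E^*$ is feasible. The first inequality follows from
$$4R^2-\|a-b\|_2^2=2(R^2-\|a\|_2^2)+2(R^2-\|b\|_2^2)+\|a+b\|_2^2.$$
For the second, expand $(a-b)^{\otimes j}$ into $2^j$ terms. ∎

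The next lemma is the only place where outliers enter the analysis.

**Lemma 3.2.** *Let $\tilde E$ minimize $\sum_{i=1}^n[L_i(\cdot)]_+$ over a set containing $E^*$. Suppose $L_i(E^*)\le0$ for every outlier. Then for every $I\subseteq\mathcal M_c$,*
$$\sum_{i\in I}L_i(\tilde E)\le\sum_{i\in\mathcal M_c}[L_i(E^*)]_+.\tag{4}$$

*Proof.* The left side is at most the objective at $\tilde E$. The right side equals the objective at $E^*$. ∎

We use two programs of this form. Let $\Pi_k$ keep the $k$ entries of largest magnitude. Since $\Pi_kz$ is a nearest $k$-sparse vector to $z$, we have $\|\Pi_kz-v\|_2\le2\|z-v\|_2$ for all $k$-sparse $v$.

**Refinement.** Given a $k$-sparse $\theta_0$ and a radius $R_0$, put $\tau=4R_0$, $\mu=\tau/\sqrt\rho$ and $R_j=2^{-j}R_0$. Let $H$ be the Huber loss, equal to $t^2/2$ for $|t|\le\tau$ and to $\tau|t|-\tau^2/2$ otherwise. For $j=0,\dots,T-1$, solve
$$\min_{\tilde E\in\mathcal P_2(\theta_j,R_j)}\ \sum_{i=1}^n\big[H(\tilde Et_i)-\mu\tilde Et_i^2\big]_+\tag{5}$$
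and set $\theta_{j+1}=\Pi_k(\tilde E\theta)$. The subtracted squared loss is linear in $\tilde E$, so the program is convex. The function $g(t)=H(t)-\mu t^2$ is at most $\tau|t|-\mu t^2$. It is therefore non-positive when $t^2\ge\rho$, as Lemma 3.2 requires.

**Initialization.** When the gap is small, we first solve
$$\min_{\tilde E\in\mathcal P_D(0,M)}\ \sum_{i=1}^n\big[w(y_i)\,\tilde EF(t_i)\big]_+\tag{6}$$
and set $\theta_0=\Pi_k(\tilde E\theta)$. The weight $w\ge0$ and the polynomial $F$ are constructed in Section 4.2.

Both are semidefinite programs of size $\mathrm{poly}(n,p^D)$ over bounded sets. We treat their solutions as exact. An additive optimization error only adds to the right side of (4).

**Limitations of programs (5) and (6).** Program (6) runs in polynomial time only for fixed $\Gamma$, and its exponent is large. Section 5 gives evidence that this is unavoidable. Its guarantee also requires $\sigma/M$ to be below a constant depending on $\Gamma$, which we have not optimized.

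## 4 Estimation and support recovery

The formal statement of the main theorem and the remaining proofs are in Appendices A and B. We use two assumptions on the clean predictors.

**A 4.1.** $\mathbb E\exp\langle a,X\rangle\le\exp(\|a\|_2^2/2)$ for all $a$, and $\Sigma=\mathbb EXX^\top\succeq\alpha I$ for some $\alpha>0$.

**A 4.2.** $\operatorname{Var}\varphi(X)\le\kappa\,\mathbb E\|\nabla\varphi(X)\|_2^2$ for every polynomial $\varphi$.

Assumption A 4.1 is in force throughout. It implies $\mathbb EX=0$ and $\Sigma\preceq I$. Unlike Barik and Honorio, we bound all eigenvalues of $\Sigma$ and do not assume incoherence. The Poincaré inequality A 4.2 holds, for example, for strongly log-concave distributions.

**Theorem 4.3 (Informal).** *For any number of $\rho$-outliers, a polynomial-time algorithm returns, with high probability, a $k$-sparse $\hat\theta$ with $\|\hat\theta-\theta^*\|_2=O(\sigma\sqrt{k\log p/r})$ in each of these cases:*

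1. *$\Gamma$ is below a small constant and $r=\Omega((k+\Gamma k^2)\log p)$.*
2. *$\Gamma\ge1$ is fixed, A 4.2 holds, $\sigma/M$ is small, and $r=\tilde\Omega(k^D)$ with $D=O(\Gamma\log^2(2\Gamma))$.*
3. *$\Gamma\ge1$ is fixed, $X$ is Gaussian, $\sigma/M$ is small, and $r=\tilde\Omega(k^D)$ with $D<2\pi^2\Gamma+2$.*

### 4.1 Contraction of the refinement

On clean samples, the curvature of $H$ outweighs the subtracted square. Each round therefore halves the error until the noise dominates.

**Lemma 4.4.** *There are constants $c_1\in(0,1]$ and $C_1$, depending only on $\alpha$, with the following property. Fix $R_0\ge\sigma$ with $\Gamma_0=R_0^2/\rho\le c_1$, and let $r\ge C_1(k+\Gamma_0k^2)\log p$. With probability $1-O(1/p)$, for every outlier set, every $T$, and every $k$-sparse $\theta_0$ within distance $R_0$ of $\theta^*$,*
$$\|\theta_T-\theta^*\|_2\le C_1\sigma\sqrt{k\log p/r}+2^{-T}R_0.$$

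### 4.2 Certificates for a small gap

For $\Gamma\ge1$, we need a starting point whose error is a small multiple of $\sqrt\rho$. Rescale the responses so that $M=1$, and put $\gamma=\sqrt\rho=\Gamma^{-1/2}$.

**Definition 4.5.** Let $w:\mathbb R\to[0,1]$ be Lipschitz. Let $F$ be a polynomial of degree at most $D$ with $F(0)=0$ and $F(t)\le0$ for $|t|\ge\gamma$. The pair is an *$\varepsilon$-certificate of degree $D$* if, for all admissible $\theta^*$ and all $\tilde E\in\mathcal P_D(0,1)$,
$$\mathbb E\big[w(\langle X,\theta^*\rangle)\,\tilde EF(\langle X,u\rangle)\big]\ge\|\bar u\|_2^2-\varepsilon^2.\tag{7}$$

A certificate extends Observation 2 from vectors to pseudo-expectations.

**Lemma 4.6.** *Given an $\varepsilon$-certificate and $r\ge\log p$, with probability $1-O(1/p)$, for every outlier set, every minimizer of (6) satisfies*
$$\|\bar u\|_2^2\le\varepsilon^2+C\sigma+C\sqrt{k^D\log^{D+1}p\,/\,r}.$$
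*Here $C$ depends only on $F$, $w$ and $D$.*

**Lemma 4.7.** *Under A 4.2, for every $0<\varepsilon\le\gamma$ there is an $\varepsilon$-certificate of degree at most $C(\alpha,\kappa)\,\Gamma\log^2(2/\varepsilon)$. It depends only on $\alpha,\kappa,\gamma,\varepsilon$.*

**Lemma 4.8.** *For Gaussian $X$ there is a $0$-certificate of degree less than $2\pi^2\Gamma+2$. It depends only on $\alpha$ and $\gamma$.*

Lemma 4.7 uses the idea of Kothari and Steinhardt (2017) that Poincaré inequalities yield sum-of-squares proofs. Lemma 4.8 reduces a Gaussian expectation to a univariate inequality, as in Karmalkar et al. (2019) and Raghavendra and Yau (2020). Its weight $w$ concentrates on responses near zero. This reduces the relevant size of $u$ from $2$ to nearly $1$ and gives the sharp constant.

### 4.3 Recovering the support and the clean samples

Suppose $\|\hat\theta-\theta^*\|_2\le\delta$. If $\theta^*$ has exactly $k$ non-zero entries, each of magnitude above $\delta$, then the $k$-sparse vector $\hat\theta$ has the correct signed support.

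Since $\|\hat\theta-\theta^*\|_1\le\sqrt{2k}\,\delta$, the set
$$\hat J=\big\{i:\ |y_i-\langle X_i,\hat\theta\rangle|+\sqrt{2k}\,\delta\|X_i\|_\infty<\sqrt\rho\big\}$$
contains no outlier. It contains every clean sample with $|e_i|+2\sqrt{2k}\,\delta\|X_i\|_\infty<\sqrt\rho$. A lower bound on $r$ suffices to compute a valid $\delta$.

## 5 Lower bounds

We first show that a small gap requires some assumption beyond A 4.1.

**Proposition 5.1.** *Under A 4.1 alone, $\theta^*$ is not identifiable when $\Gamma\ge1/4$, even without noise.*

*Proof.* Let $X$ be uniform on $\{-1,1\}^p$. Draw $r$ samples from each of the two models $\theta^*=\pm(M,0,\dots,0)$ and shuffle them. A sample from either model has loss $4M^2\ge\rho$ under the other, so both models explain the data. ∎

We next consider computation, with $M=1$ and $k^2\le p$. Let $\theta^*=v$ be uniform among vectors with exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$. Given a law of a pair $(z,y)$, put
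$$X=zv+(I-vv^\top)\zeta,\qquad\zeta\sim N(0,I)\text{ independent}.\tag{8}$$
Let $\mathbb P$ be the law of $n$ such samples with a common $v$. Under $\mathbb Q$, the responses have the same law, but the predictors are standard Gaussian and independent of them. An accurate estimator distinguishes the two laws, by testing on fresh samples whether $y$ depends on $\langle X,\hat\theta\rangle$.

Define
$$\mathrm{Adv}_d=\sup_f\ \mathbb E_{\mathbb P}f\big/\sqrt{\mathbb E_{\mathbb Q}f^2},$$
where $f$ is a polynomial of degree at most $d$ in the predictors, with coefficients depending arbitrarily on the responses. Showing that $\mathrm{Adv}_d\to1$ for polylogarithmic $d$ is standard evidence of hardness (Kunisky et al., 2019). It is not a lower bound against all algorithms.

**Theorem 5.2.** *In each case below there is a law of $(z,y)$ such that each sample is clean with probability $\beta$ and is otherwise a $\rho$-outlier. Clean samples have $X\sim N(0,I)$ and noise uniform on $[-\sigma,\sigma]$.*

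1. *Let $\Gamma\le1$ and $\sigma\le1$. Then $\beta\ge2/3$, and $\mathrm{Adv}_d\to1$ if $d\le c\Gamma k$ and $n=o(\Gamma k^2/d^2)$. Here $c>0$ is absolute.*
2. *Fix $\Gamma\ge1$ and let $\sigma\le c$. Then $\beta\ge1/(\pi^2\Gamma)$, and $\mathrm{Adv}_d\to1$ if $d\le ck$ and $n=o\big((k/d)^{2\pi^2\Gamma-7}\big)$. Here $c>0$ depends only on $\Gamma$.*

The proof follows the hidden-direction method of Diakonikolas et al. (2017) and reweights the responses as in Diakonikolas et al. (2021). The constant $2\pi^2$ comes from a spacing bound for quadrature nodes (Lemma B.2).

**Concluding remarks.** With a loss gap, the number of clean samples needed is controlled by $\Gamma$, however many outliers are present. The hard instances already occur with a constant clean proportion. It remains open to close the additive gap in the Gaussian exponent, and to find the largest tolerable noise level when $\Gamma$ is large.

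## A Formal Statements and Proofs of Theorems and Lemmas

Unnumbered constants may change from line to line. The Hermite polynomials $h_j$ are orthonormal for $N(0,1)$.

### A.1 Formal Statement and Proof of Theorem 4.3

**Theorem 4.3.** *Assume A 4.1 and one of the following.*

1. *$\Gamma\le c$ and $r\ge C(k+\Gamma k^2)\log p$, where $c,C$ depend only on $\alpha$. Set $D=2$.*
2. *A 4.2 holds, $\Gamma\ge1$, $\sigma\le cM$ and $r\ge Ck^D\log^{D+1}p$. Here $D\le C'(\alpha,\kappa)\Gamma\log^2(2\Gamma)$ is a suitable even integer, and $c,C$ depend only on $\alpha,\kappa,\Gamma$.*
3. *$X$ is Gaussian, and the conditions of case 2 hold with a suitable even $D<2\pi^2\Gamma+2$.*

*Then at most $T+1$ semidefinite programs of size $\mathrm{poly}(n,p^D)$ produce a $k$-sparse $\hat\theta$ such that, with probability $1-O(1/p)$, simultaneously for all sets of $\rho$-outliers,*
$$\|\hat\theta-\theta^*\|_2\le C_1\sigma\sqrt{k\log p/r}+2^{-T}M.$$
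*The constant $C_1$ depends only on $\alpha$. The algorithm does not use $r$, $\sigma$ or $\Sigma$.*

*Proof.* In case 1, apply Lemma 4.4 with $\theta_0=0$ and $R_0=M$.

In cases 2 and 3, rescale to $M=1$ and take $\varepsilon=\sqrt{c_1}\gamma/4$. Solve (6) with the certificate of Lemma 4.7 or 4.8. For suitable $c,C$, Lemma 4.6 gives $\|\bar u\|_2\le2\varepsilon$, and hence $\|\theta_0-\theta^*\|_2\le4\varepsilon$. Now apply Lemma 4.4 with $R_0=4\varepsilon\le1$. Its hypotheses hold because $\Gamma_0=c_1$ and $D\ge2$, and we may take $c\le R_0$. That lemma is uniform in $\theta_0$, so the same data can be reused. ∎

### A.2 Proof of Lemma 4.4

Take $c_1\le1/64$, so that $\mu=4\sqrt{\Gamma_0}\le1/2$. Then $g\ge0$ on $[-\tau,\tau]$. Also $|g'(t)|\le|t|$, because $H'(t)$ and $2\mu t$ have the same sign and both have magnitude at most $|t|$. Let $I=\{i\in\mathcal M_c:g(e_i)\ge0\}$ and $\hat\Sigma=r^{-1}\sum_{i\in\mathcal M_c}X_iX_i^\top$.

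**An event for the clean samples.** Bernstein's inequality and a union bound give, with probability $1-O(1/p)$,
$$\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt{\frac{\log p}r},\qquad\Big\|\frac1r\sum_{i\in I}g'(e_i)X_i\Big\|_\infty\le C\sigma\sqrt{\frac{\log p}r}.\tag{9}$$
The second sum is centered because $X_i$ is centered and independent of $e_i$.

With probability $1-O(1/p)$ we also have, for all unit vectors $v$ with $\|v\|_1\le12\sqrt k$,
$$\frac1r\sum_{i\in\mathcal M_c}\mathbf 1\{|e_i|\le\tau/2\}\min(\langle X_i,v\rangle^2,1)\ge c_0:=\frac{\alpha^3}{400}.\tag{10}$$
This is a small-ball argument (Mendelson, 2015). Chebyshev's inequality gives $\Pr(|e|\le\tau/2)\ge3/4$. Since $\mathbb E\langle X,v\rangle^4\le16$, the Paley–Zygmund inequality gives $\Pr(\langle X,v\rangle^2\ge\alpha/2)\ge\alpha^2/64$. So each summand has mean at least $2c_0$.

Each summand lies in $[0,1]$ and is 2-Lipschitz in $\langle X_i,v\rangle$. Symmetrization, contraction and $\ell_1$–$\ell_\infty$ duality bound the expected uniform deviation by $C\sqrt{k\log p/r}$. The bounded differences inequality then gives (10) for large $C_1$.

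**One round.** Suppose $\|\theta_j-\theta^*\|_2\le R:=R_j$, and let $\tilde E$ solve (5). Put $a_i=\langle X_i,\bar u\rangle$. For a clean sample,
$$H(\tilde Et_i)-\mu\tilde Et_i^2-g(e_i)=\Delta_i+g'(e_i)a_i-\mu\tilde E\langle X_i,u\rangle^2,$$
where $\Delta_i=H(e_i+a_i)-H(e_i)-H'(e_i)a_i\ge0$. By Lemma 3.2, the left sides have a non-positive sum over $I$. Since $\tilde E\langle X_i,u\rangle^2\ge0$ for all $i$, the bounds (3) and (9) give
$$\begin{aligned}\frac1r\sum_{i\in I}\Delta_i&\le C\sigma\sqrt{\frac{\log p}r}\,\|\bar u\|_1+\mu\langle\hat\Sigma,\tilde Euu^\top\rangle\\&\le C\sigma R\sqrt{\frac{k\log p}r}+C\mu R^2\Big(1+k\sqrt{\frac{\log p}r}\Big).\end{aligned}\tag{11}$$

Suppose $\|\bar u\|_2>R/4$. By (3), the vector $v=\bar u/\|\bar u\|_2$ has $\|v\|_1\le12\sqrt k$, and $\|\bar u\|_2\le2R\le\tau/2$. If $|e_i|\le\tau/2$, then $i\in I$ and
$$\Delta_i\ge\tfrac12\min(a_i^2,\tau^2/4)\ge\tfrac12\|\bar u\|_2^2\min(\langle X_i,v\rangle^2,1).$$
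By (10), the left side of (11) then exceeds $c_0R^2/32$.

The last term of (11) equals $4CR^2\big(\sqrt{\Gamma_0}+\sqrt{\Gamma_0k^2\log p/r}\big)$. It is at most $c_0R^2/64$ for suitable $c_1,C_1$. The other term is at most $c_0R^2/64$ whenever $R\ge R_*:=C_2\sigma\sqrt{k\log p/r}$, for a suitable $C_2(\alpha)$. So for $R\ge R_*$ we must have $\|\bar u\|_2\le R/4$, and therefore $\|\theta_{j+1}-\theta^*\|_2\le R_{j+1}$.

**All rounds.** Let $j_*$ be the first index with $R_{j_*}<R_*$, possibly infinite. By induction, $\|\theta_j-\theta^*\|_2\le R_j$ for $j\le j_*$. In later rounds, feasibility alone gives
$$\|\theta_{j+1}-\theta_j\|_2\le2\|\tilde E\theta-\theta_j\|_2\le2R_j.$$
All later errors are therefore at most $5R_{j_*}\le5R_*$. Taking $C_1\ge5C_2$ completes the proof. ∎

### A.3 Proof of Lemma 4.6

The conditions on $F$ imply $[F(t)]_+\le C|t|$. Also $r^{-1}\sum_{i\in\mathcal M_c}|e_i|\le C\sigma$ with probability $1-O(1/p)$. By Lemma 3.2,
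$$\frac1r\sum_{i\in\mathcal M_c}w(y_i)\,\tilde EF(e_i+\langle X_i,u\rangle)\le C\sigma.\tag{12}$$
By Taylor's formula, the $i$-th summand equals $\sum_{j=0}^D\langle Z_{ij},\tilde Eu^{\otimes j}\rangle$, where
$$Z_{ij}=w(y_i)F^{(j)}(e_i)X_i^{\otimes j}/j!.$$

By Hölder's inequality and $\sigma\le1$, each entry of $Z_{ij}$ has $L^s$ norm at most $Cs^{D/2}$ for $s\ge2$. By the Marcinkiewicz–Zygmund inequality, its centered empirical mean has $L^s$ norm at most $Cs^{(D+1)/2}/\sqrt r$. Take $s=(D+1)\log p$, and apply Markov's inequality and a union bound over at most $2p^D$ entries. With probability $1-O(1/p)$, every entry deviates by at most $C\sqrt{\log^{D+1}p/r}$.

By (3), replacing the average in (12) by its population value therefore costs at most $C\sqrt{k^D\log^{D+1}p/r}$, uniformly in $\tilde E$.

It remains to remove the noise. Put $z=\langle X,\theta^*\rangle$ and $m_j(X)=\tilde E\langle X,u\rangle^j$. The population value is $\sum_j\mathbb E[w(z+e)F^{(j)}(e)m_j(X)]/j!$. Since $w$ is bounded and Lipschitz, uniformly in $z$,
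$$\big|\mathbb E_e[w(z+e)F^{(j)}(e)]-w(z)F^{(j)}(0)\big|\le C\sigma.$$
The univariate polynomials $1+t^D\pm t^j$ are non-negative, hence sums of squares. Thus $\mathbb E|m_j(X)|\le1+\mathbb Em_D(X)\le C$, by Lemma B.1. The population value is therefore within $C\sigma$ of the left side of (7). Combining this with (12) proves the lemma. ∎

### A.4 Proof of Lemma 4.7

Take $w=1$, and write $\mathcal L(f)=\mathbb E\,\tilde Ef(\langle X,u\rangle)$ for a polynomial $f(t)$.

**A consequence of A 4.2.** Let $G$ be a polynomial of degree at most $D/2$. Both $\kappa\mathbb E\|\nabla\varphi(X)\|_2^2-\operatorname{Var}\varphi(X)$ and $\operatorname{Var}\varphi(X)$ are positive semidefinite quadratic forms in the coefficients of $\varphi$. Apply the first to $\varphi(x)=G(\langle x,u\rangle)$ and the second to $\varphi(x)=G(\langle x,u\rangle)-\langle x,u\rangle$, and add. With $t=\langle X,u\rangle$ and $\mathbb Et=0$, this shows that
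$$\kappa\|u\|_2^2\,\mathbb EG'(t)^2-2\,\mathbb E[tG(t)]+\mathbb Et^2$$
is a sum of squares in $u$ of degree at most $D$. By (3),
$$\mathcal L(4\kappa G'^2-2tG+t^2)\ge0.\tag{13}$$

**A polynomial step function.** Let $C_0$ be as in Lemma B.1. For an integer $l\ge1$, set $D=8l+6$ and $W^2=24C_0l$. Put $A=4C_0/(\sqrt\alpha\,\varepsilon)$. With $\mathsf T_l$ the Chebyshev polynomial, define
$$B(t)=\mathsf T_l\Big(1+\frac{2(\gamma^2-t^2)}{W^2}\Big),\qquad Z=\int_0^\gamma s^2B(s)^2ds,\qquad G(t)=\frac AZ\int_0^ts^2B(s)^2ds.$$
Then $G$ is odd and increasing, has degree $D/2$, and satisfies $G(\gamma)=A$.

Recall that $|\mathsf T_l(x)|\le1$ on $[-1,1]$ and $|\mathsf T_l(x)|\le|2x|^l$ elsewhere. For $|t|\ge\gamma$, the argument of $\mathsf T_l$ lies in $[-2t^2/W^2,1]$. For such $t$ we obtain
$$G'(t)^2\le U(t):=\frac{A^2}{Z^2}\,t^4\Big(1+\Big(\frac{2t}W\Big)^{8l}\Big),\qquad tG(t)\ge A|t|\ge t^2-\frac{t^4}{A^2}.\tag{14}$$

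Lemma B.1 gives $\mathcal L(t^4)\le4C_0^2$ and $\mathcal L(t^{8l+4})\le(6C_0l)^{4l+2}$. Hence $\mathcal L(U)\le40C_0^2l^2A^2/Z^2$. For $|t|\le\gamma/2$, the bound $\mathsf T_l(x)\ge\frac12(x+\sqrt{x^2-1})^l$ gives $B(t)\ge\frac12(1+\gamma/W)^l$. Consequently
$$Z\ge\frac{\gamma^3}{96}\exp\Big(\gamma\sqrt{l/(24C_0)}\Big).$$
Since $\varepsilon\le\gamma$, the choice $l=\lceil C(\alpha,\kappa)\gamma^{-2}\log^2(2/\varepsilon)\rceil$ ensures $4\kappa\mathcal L(U)\le\alpha\varepsilon^2/2$.

**The certificate.** Define
$$\alpha F=4\kappa(G'^2-U)-2tG+2t^2-2t^4/A^2.$$
Then $F(0)=0$, and (14) gives $F(t)\le0$ for $|t|\ge\gamma$. By (13),
$$\alpha\mathcal L(F)\ge\mathcal L(t^2)-\frac{2\mathcal L(t^4)}{A^2}-4\kappa\mathcal L(U)\ge\alpha\|\bar u\|_2^2-\alpha\varepsilon^2.\qquad∎$$

### A.5 Proof of Lemma 4.8

Let $m$ be the smallest odd integer with $m\ge\pi^2\Gamma$, and set $D=2m-2<2\pi^2\Gamma+2$.

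**A univariate inequality.** The function $\psi(t)=\exp(-t^2/4)h_m(t)$ solves $\psi''+(m+\frac12-\frac{t^2}4)\psi=0$. On $[0,\pi/\sqrt m]\subseteq[0,1]$, the coefficient exceeds $m$. By Sturm comparison with $\sin(\sqrt m\,t)$, the polynomial $h_m$ has a zero $\xi$ with $0<\xi<\pi/\sqrt m\le\gamma$.

Choose $\eta>0$ such that $s=1+\eta$ satisfies $s\xi<\gamma$. Define
$$B(t)=\frac{h_m(t/s)}{t^2-s^2\xi^2},\qquad F_0(t)=(\gamma^2-t^2)B(t)^2.$$
Here $B$ is an odd polynomial of degree $m-2$ with $B'(0)\ne0$. So $F_0$ has degree $D$, vanishes at $0$, and is non-positive for $|t|\ge\gamma$.

Let $\mathbb E_a$ denote expectation over $t\sim N(0,a)$. By orthogonality,
$$\mathbb E_{s^2}[(t^2-s^2\xi^2)B^2]=\mathbb E_{s^2}[h_m(t/s)B(t)]=0.$$
For $0<a\le s^2$, the density of $N(0,a)$ relative to $N(0,s^2)$ is a non-increasing function $\ell(t^2)$. Since $(t^2-s^2\xi^2)(\ell(t^2)-\ell(s^2\xi^2))\le0$, we get $\mathbb E_a[(t^2-s^2\xi^2)B^2]\le0$. Therefore, for some $c>0$,
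$$\Phi(a):=\mathbb E_aF_0\ge(\gamma^2-s^2\xi^2)\,\mathbb E_aB^2\ge ca\qquad(0\le a\le s^2).$$
The last step holds because $\mathbb E_aB^2/a$ is continuous and positive, with limit $B'(0)^2$ at $0$.

The polynomial $\Phi$ has even degree $m-1$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), non-negativity on $[0,s^2]$ gives a representation
$$\Phi(a)-ca=P(a)^2+a(s^2-a)Q(a)^2,\tag{15}$$
with $\deg P\le(m-1)/2$ and $\deg Q\le(m-3)/2$.

**The weight.** Take $w(y)=\exp(-y^2/(2\eta^2))$. Weighting the law of $X$ by $w(\langle X,\theta^*\rangle)$ gives $\omega$ times the law $N(0,\Sigma')$, where
$$\Sigma'=(\Sigma^{-1}+\eta^{-2}\theta^*\theta^{*\top})^{-1},\qquad\omega\ge(1+\eta^{-2})^{-1/2}.$$
Write $|x|^2=x^\top\Sigma'x$. We have $(\alpha^{-1}+\eta^{-2})^{-1}I\preceq\Sigma'\preceq I$, and the Sherman–Morrison formula gives $|\theta^*|\le\eta$. Moreover,
$$s^2-|u|^2=(1+\eta)(1-|\theta|^2)+(1+\eta^{-1})(\eta^2-|\theta^*|^2)+\eta^{-1}|\eta\theta+\theta^*|^2.$$
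The right side is $(1+\eta)(1-\|\theta\|_2^2)$ plus a sum of squares of degree 2.

Substituting $a=|u|^2$ in (15) and using (2) now gives $\tilde E\Phi(|u|^2)\ge c\,\tilde E|u|^2$. Hence
$$\mathbb E\big[w(\langle X,\theta^*\rangle)\tilde EF_0(\langle X,u\rangle)\big]=\omega\,\tilde E\Phi(|u|^2)\ge c'\|\bar u\|_2^2,$$
with $c'=c'(\alpha,\gamma)>0$. Take $F=F_0/c'$. ∎

### A.6 Proof of Theorem 5.2

Let $\gamma=\sqrt\rho$, and let $\phi$ be the standard normal density. We construct a law of $(z,y_0)$ and set $y=y_0+e$, with $e$ independent and uniform on $[-\sigma,\sigma]$. In both constructions, the event $z=y_0$ has probability $\beta$, and $z\sim N(0,1)$ given this event. These samples are clean, by (8).

By Lemma B.3, it suffices to prove
$$n\sum_{j=1}^d\lambda_j(2d/k)^j\to0,\qquad\lambda_j=\mathbb E\big[(\mathbb E[h_j(z)\mid y])^2\big].\tag{16}$$
By Jensen's inequality, conditioning on $y_0$ instead of $y$ can only increase $\lambda_j$. The identity $\sqrt{j!}\,h_j(z)=\mathbb E(z+\mathrm i\zeta)^j$, with $\zeta\sim N(0,1)$, gives
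$$h_j(z)^2\le2^jz^{2j}/j!+4^j.\tag{17}$$

**Case 1.** Here $\gamma\ge1$. Give $(z,y_0)$ the law
$$\beta\,\phi(y_0)\,dy_0\,\Big(\delta_{y_0}+\frac{|y_0|}{2\gamma}\,\delta_{-2\gamma\,\mathrm{sign}(y_0)}\Big)(dz).$$
Normalization gives $1/\beta\le3/2$. Samples from the second atom have $|y-z|\ge2\gamma-\sigma\ge\gamma$, so they are $\rho$-outliers.

The conditional mean of $z$ is zero, so $\lambda_1=0$. In general,
$$|\mathbb E[h_j(z)\mid y_0]|\le|h_j(y_0)|+\frac{|y_0|}{2\gamma}|h_j(2\gamma)|.$$
The density of $y_0$ is at most $(1+|y_0|)\phi(y_0)$. By (17), $\lambda_j\le C^j\gamma^{2j-2}$ for $j\ge2$. When $d\le c\Gamma k$, summing the geometric series bounds the expression in (16) by $C'n\gamma^2d^2/k^2$. This tends to zero.

**Case 2.** Put $m=\lceil\pi^2\Gamma\rceil-3$, so that $\gamma_0=\pi/\sqrt{m+2}>\gamma$. Assume $\sigma\le\gamma_0-\gamma$. With $\nu_y$ and $K(y)$ from Lemma B.2, draw $y_0$ with density $\beta K\phi$, and then draw $z\sim\nu_{y_0}$.

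Normalization gives $1/\beta=\int K\phi\le m+1\le\pi^2\Gamma$. The atom at $z=y_0$ contributes the measure $\beta\phi(y_0)\,dy_0$, as required. Every other sample has $|y-z|\ge\gamma_0-\sigma\ge\gamma$.

Moment matching gives $\lambda_j=0$ for $1\le j\le2m-2$. Since $|z|\le|y_0|+3\sqrt m$ and $K$ grows polynomially, $z$ has sub-Gaussian tails. By (17), $\lambda_j\le\mathbb Eh_j(z)^2\le C^j$, with $C=C(\Gamma)$. For $d\le ck$, the expression in (16) is at most $C'n(d/k)^{2m-1}$. This tends to zero because $2m-1\ge2\pi^2\Gamma-7$. ∎

## B Auxiliary Lemmas and Proofs

**Lemma B.1.** *Let $M=1$. There is an absolute constant $C_0\ge1$ such that $\mathbb E\,\tilde E\langle X,u\rangle^{2j}\le(C_0j)^j$ for all $\tilde E\in\mathcal P_D(0,1)$ and $1\le j\le D/2$.*

*Proof.* Theorem 1.6 of Diakonikolas et al. (2024) states that, for an absolute constant $C$ and every $X$ satisfying the sub-Gaussian bound in A 4.1, the polynomial $(Cj)^j\|u\|_2^{2j}-\mathbb E\langle X,u\rangle^{2j}$ is a sum of squares. Repeated use of (3) gives $\tilde E\|u\|_2^{2j}\le4^j$. ∎

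**Lemma B.2.** *For $m\ge2$ and $y\in\mathbb R$ there is a finitely supported probability measure $\nu_y$, measurable in $y$, with the following properties.*

1. *Its first $2m-2$ moments are those of $N(0,1)$.*
2. *It has mass $1/K(y)$ at $y$, where $K(y)\le\sum_{j=0}^mh_j(y)^2$.*
3. *Every other atom $z$ satisfies $|z-y|\ge\pi/\sqrt{m+2}$ and $|z|\le|y|+3\sqrt m$.*

*Proof.* We use Gauss–Radau quadrature in the matrix form of Golub (1973). Take $l=m$ if $|h_m(y)|\le|h_{m-1}(y)|$, and $l=m+1$ otherwise. Consecutive Hermite polynomials have no common zero, so $b=\sqrt l\,h_l(y)/h_{l-1}(y)$ is defined. The recurrence $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives $|b|\le|y|+\sqrt m$ in both cases.

Let $J$ be the symmetric tridiagonal $l\times l$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{l-1}$ and diagonal $(0,\dots,0,b)$. Let $\nu_y$ be its spectral measure at the first coordinate.

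By the recurrence, the eigenvalues of $J$ are the solutions of $\sqrt l\,h_l(z)=b\,h_{l-1}(z)$, with eigenvectors $(h_0(z),\dots,h_{l-1}(z))$. So $y$ is an atom, with $K(y)=\sum_{j<l}h_j(y)^2$. All atoms have magnitude at most $\|J\|\le|y|+3\sqrt m$.

The moment $(J^j)_{11}$ is a sum over closed walks of length $j$. For $j\le2l-2$, no such walk can use the last diagonal entry or pass beyond the $l$-th coordinate. These moments therefore agree with those of the infinite Hermite recurrence matrix, which are the Gaussian moments.

It remains to bound the spacing. Let $\varphi(z)$ be a continuous argument of $h_{l-1}(z)+\mathrm ih_l(z)$. The identities $h_l'=\sqrt l\,h_{l-1}$ and $h_{l-1}'=zh_{l-1}-\sqrt l\,h_l$ give
$$\varphi'=\frac{h_l'h_{l-1}-h_{l-1}'h_l}{h_{l-1}^2+h_l^2}=\sqrt l-\frac z2\sin2\varphi.$$
By the Christoffel–Darboux formula, the numerator equals $l^{-1/2}\sum_{j<l}h_j^2>0$. The atoms are the points where $\tan\varphi=b/\sqrt l$. Thus $\varphi$ increases by exactly $\pi$ between consecutive atoms.

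Consider the interval between two consecutive atoms, with length $\ell$ and midpoint $z_0$. On it, $\int\sin(2\varphi)\varphi'=0$ and $\int|\sin2\varphi|\,\varphi'=2$. By Cauchy–Schwarz,
$$\pi^2\le\ell\int\varphi'^2=\ell\Big(\pi\sqrt l-\frac12\int(z-z_0)\sin(2\varphi)\,\varphi'\Big)\le\pi\sqrt l\,\ell+\frac{\ell^2}2.$$
The right side increases with $\ell$. At $\ell=\pi/\sqrt{l+1}$ it is at most $\pi^2$, because $\sqrt{1-x}+x/2\le1$ for $x=1/(l+1)$. Hence $\ell\ge\pi/\sqrt{l+1}\ge\pi/\sqrt{m+2}$. ∎

**Lemma B.3.** *With $\lambda_j$ as in (16) and $k^2\le p$,*
$$1\le\mathrm{Adv}_d^2\le1+3\Big[\exp\Big(n\sum_{j=1}^d\lambda_j(2d/k)^j\Big)-1\Big].$$

*Proof.* This is a standard Hermite calculation; compare Damian et al. (2024). For a multi-index $a$ with $|a|=j$, model (8) gives $\mathbb E[h_a(X)\mid z,v]=\sqrt{j!/a!}\,v^ah_j(z)$. Also $\sum_{|a|=j}(j!/a!)\,v^av'^a=\langle v,v'\rangle^j$.

Expand $f$ in the Hermite basis of the predictors and optimize its coefficients by Cauchy–Schwarz. Since the responses are independent of $v$, this gives
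$$\mathrm{Adv}_d^2=\sum_{j_1+\dots+j_n\le d}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_n}\prod_{i=1}^n\lambda_{j_i},$$
where $v'$ is an independent copy of $v$ and $\lambda_0=1$.

Let $N$ be the size of the intersection of the two supports, so that $|\langle v,v'\rangle|\le N/k$. Counting common subsets gives $\mathbb E2^N\le(1+k/p)^k<3$. Hence $\mathbb EN^j\le3\,j!/(\log2)^j\le3(2d)^j$ for $1\le j\le d$. Substitute this bound, relax the summation constraint to $j_i\le d$ for each $i$, and use $1+x\le\exp x$. The lower bound follows by taking $f=1$. ∎
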